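# Pushdown Learning Automata: Optimality for Two Actions and Its Impossibility for Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—The STAR automaton of Economides and Kehagias attains ε-optimality with stacks of bounded depth. We ask whether a fixed-structure automaton with one *unbounded* stack can be optimal. Environments are stationary, with penalty probabilities in (0, 1). For two actions, we construct an automaton that is optimal in every environment and has expected regret $O(\sqrt n)$ in each. No one-stack automaton has regret $o(\sqrt n)$ in all environments, and no automaton whose stack is a plain counter is optimal in all environments. For three or more actions, every one-stack automaton has a nonempty open set of environments in which it selects one of the *two worst* actions with positive expected frequency. This is sharp, since a unique worst action can always be avoided. The obstruction disappears if a small failure probability is allowed. For each number of actions and each $\epsilon>0$, a single one-stack automaton learns the best action with probability at least $1-\epsilon$ in every environment with distinct penalty probabilities, however close they are.**

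***Index Terms*—Learning automata, multiarmed bandits, optimality, probabilistic pushdown automata, regret.**

## I. Introduction

The role of memory in learning has been studied since the first work on sequential experiments. In the standard model [1], a learner repeatedly selects one of $r$ actions and is penalized with an unknown probability that depends on the action. The learner is *optimal* if its expected cost tends to the smallest of these probabilities.

With unrestricted memory, the best long-run average cost is attainable [2]. The accumulated excess cost, or *regret*, can be kept logarithmic in time [3], even with a constant number of numerical registers [4]. For two actions, a finite memory attains the best long-run average if the rule may consult a clock [5]. A finite automaton without a clock cannot be optimal in all environments. Work on such automata, beginning with Tsetlin [6], therefore asks how closely optimality can be approached [7]–[9].

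Economides and Kehagias [10] proposed the *stack architecture* automaton STAR$^{(D)}$. It has a neutral state and one branch for each action. Each branch works as a stack of depth $D$, and with a suitable probabilistic penalty the cost approaches the optimum as $D\to\infty$. Simply removing the bound on the depth does not give optimality, because the automaton may then drift forever down the branch of an inferior action. (For the random-walk analysis of infinite automata of this general kind, see [11].)

This is only one way of using a stack, however. In this paper we ask whether *any* finite control with one unbounded stack is optimal in every environment. We have not found this question in the literature. The answer depends on the number of actions.

1) For $r=2$, a STAR that calls a second random walk as a subroutine is optimal, with regret $O(\sqrt n)$ in each environment (Theorem 1). No one-stack automaton improves this order in all environments, and a counter alone is not enough for optimality (Theorem 4).
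2) For $r\ge3$, every one-stack automaton selects one of the two worst actions with positive expected frequency on some nonempty open set of environments (Theorem 3).
3) For every $r$ and $\epsilon$, nested STARs learn the best action with probability at least $1-\epsilon$, uniformly over all environments with distinct penalty probabilities (Theorem 2).

The second statement is the main result. Among a hundred actions, a stack can guarantee to do better than the hundredth, but it cannot guarantee to do better than the ninety-ninth. In outline, a stack automaton commits itself by entering a subroutine that never returns. For an innermost such subroutine, this possibility is locally governed by the signs of analytic functions of the penalty probabilities. Near an environment where all actions tie, these signs are too symmetric to single out a good action.

The proof uses the theory of probabilistic pushdown automata. Their return probabilities form the least solution of a quadratic system [12], [13], and our Lemma 3 is a standard kind of statement about such systems [13], [14]. Long-run averages and running times are studied in [15]–[17], and our matrix $B$ is the expected-runtime matrix of [17]. The halving of exponents in Appendix C is a known feature of positive algebraic systems [18]. Mossel and Peres [19] considered pushdown automata driven by an unknown coin, and used normalization equations to prove that the output probabilities are algebraic. We use the same equations, but must follow their solution into environments where the automaton no longer returns. The test environments of Section IV are modeled on the *fans* of real algebraic geometry [20].

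Section II defines the model. Section III gives the constructions, first for two actions and then in general. Section IV proves the negative results, and Section V concludes. Two propositions on the return probabilities are proved in the Appendix.

## II. Fundamentals

An *environment* is a vector $c=(c_1,\ldots,c_r)\in(0,1)^r$. If action $\alpha(n)=i$ is selected at time $n$, the response is $\beta(n)=1$ (penalty) with probability $c_i$ and $\beta(n)=0$ otherwise, independently of the past. We put $c^*=\min_i c_i$.

A *pushdown learning automaton* (PLA) consists of

1) a finite set $\Phi$ of states, one of which is initial;
2) a finite stack alphabet $\Gamma$, containing a bottom marker $\bot$;
3) action probabilities $G_{h,i}$, where the *head* $h=qX$ consists of the current state $q$ and the top stack symbol $X$;
4) transition probabilities $F_{hik,\,q'\chi}$ of moving to state $q'$ and replacing the top symbol by the word $\chi$, after head $h$, action $i$ and response $k$.

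At every instant the automaton selects one action and makes one transition. The word $\chi$ has length 0, 1 or 2, with its top symbol written first. Longer words can be accommodated by grouping symbols. The stack initially contains only $\bot$, which stays at the bottom and is written nowhere else. The entries of $F$ and $G$ are arbitrary real probabilities, independent of $n$ and $c$.

A *counter automaton* is a PLA with $\Gamma=\{\bot,X\}$. Finite automata are counter automata. So is STAR with unbounded depth, whose state records the branch and whose counter records the depth.

Let $p_i(n)=\Pr[\alpha(n)=i]$, and define the expected action counts and the regret by

$$N_i(n)=\sum_{t=1}^n p_i(t),\qquad R(n)=\sum_{i=1}^r (c_i-c^*)N_i(n). \tag{1}$$

The automaton is *optimal* in $c$ if $\sum_i c_ip_i(n)\to c^*$. Optimality implies $R(n)=o(n)$.

We use the following classical facts [21]. Let a walk start at 1 and make independent $\pm1$ steps, and let $\tau$ be the time at which it hits 0. Let $0<\mu<1$.

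- If the mean step is 0, then $\tau<\infty$ almost surely, and $\Pr[\tau\ge n]$ lies between two positive multiples of $n^{-1/2}$.
- If the mean step is $-\mu$, then $E[\tau]=1/\mu$.
- If the mean step is $\mu$, then $\Pr[\tau=\infty]=2\mu/(1+\mu)\in[\mu,2\mu]$ and $E[\tau;\tau<\infty]\le1/\mu$.

Also, in an integer-valued renewal process whose increments have infinite mean, the probability of a renewal at time $n$ tends to zero.

## III. The Nested STAR

We describe our automata by routines, each of which owns a counter. A counter is stored as a run of stack symbols, the lowest of which is marked. These symbols also carry the name of the routine and its finitely many parameters.

A routine is started by pushing its marked symbol, so its counter begins at 1. This takes one instant, in which action 1 is selected and the response is ignored. The routine ends when its counter reaches 0. A routine never touches its counter while a subroutine is running, so one stack holds all the counters.

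The innermost routine gathers no information.

**WAIT$(i)$:** At each instant, select action $i$ and move the counter up or down with equal probabilities.

The length $W$ of this walk is finite almost surely and has infinite mean. It takes the place of the clock that the automaton lacks.

### A. Two Actions

The automaton starts the following routine, and restarts it whenever it ends.

**TEST:** On starting, choose the ordering $(w,l)=(1,2)$ or $(2,1)$ with equal probabilities. Then repeat the following *round* until the counter is 0.

1) Run WAIT$(w)$.
2) Select $l$ and then $w$, and let $\xi$ be the first response minus the second.
3) Move the counter up with probability $(1+\xi)/2$, and down otherwise.

This is a star with two branches. The walk in a branch has mean step $c_l-c_w$. We call the ordering *right* if $c_w<c_l$, and *wrong* if $c_w>c_l$.

*Theorem 1:* This PLA is optimal in every two-action environment. If $\Delta=|c_1-c_2|>0$, then the frequency of the better action tends to 1 almost surely, and $R(n)\le K\sqrt n/\Delta$ for an absolute constant $K$.

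*Proof:* Optimality is trivial if $\Delta=0$, so let $\Delta>0$. A call of TEST with the wrong ordering ends almost surely. A call with the right ordering lasts forever with probability at least $\Delta$. Hence there is almost surely a final, endless call, and its ordering is right.

The lengths $W_1,W_2,\ldots$ of the successive WAIT walks are independent of the orderings and of the counter moves of TEST. Condition on all of those, and on the lengths of the WAIT walks before the final call. The rounds of the final call then form a delayed renewal process with infinite mean. Every instant of that call at which $w$ is not selected lies within a bounded distance of a renewal. The strong law of large numbers shows that the frequency of $w$ tends to 1. The renewal theorem and dominated convergence show that the probability of selecting the better action tends to 1.

For the regret, count the starting instant of TEST as part of its first round. Each round then has at most four instants outside its WAIT walk. The number of rounds begun by time $n$ is at most the first index $k$ with $W_k\ge n$, whose mean is $O(\sqrt n)$.

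The expected number of calls of TEST is at most $2/\Delta$, and each call has on average $1/(2\Delta)$ rounds with the wrong ordering. By Wald's identity, the expected total number of such rounds is at most $\Delta^{-2}$. Up to time $n$, the WAIT walk of each occupies at most $\min(W,n)$ instants, and $E[\min(W,n)]=O(\sqrt n)$. Thus $R(n)=O(\Delta(1+\Delta^{-2})\sqrt n)$. ■

### B. Any Number of Actions

For $r$ actions we nest $r-1$ stars to form a tournament. The inner stars receive much smaller drifts than the outer ones. Fix $0<\eta\le1$ and put

$$\Pi(c)=\prod_{i<k}(c_i-c_k)^2,\qquad \lambda_1=1,\qquad \lambda_{j+1}=\frac{\eta}{2}\,\Pi(c)\,\lambda_j^2. \tag{2}$$

The quantity $\lambda_j\cdot(c_l-c_w)$ is a constant in $(0,1]$ times a product of differences of penalty probabilities. Replacing each factor by the difference of two fresh responses gives an unbiased sample $\xi\in[-1,1]$. A finite control can obtain this sample in a fixed number of instants without knowing $c$.

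Let TEST$_r(i)$ mean WAIT$(i)$. For $1\le i\le j\le r-1$, define the following routine.

**TEST$_j(i)$:** On starting, choose one of the two orderings $(w,l)$ of $\{i,j+1\}$ with equal probabilities. Then repeat the following round until the counter is 0.

1) Run TEST$_{j+1}(w)$.
2) Draw a sample $\xi$ with mean $\lambda_j\cdot(c_l-c_w)$.
3) Move the counter up with probability $(1+\xi)/2$, and down otherwise.

The automaton repeats TEST$_1(1)$.

*Theorem 2:* Let $r\ge2$, $0<\epsilon<1$ and $\eta=\epsilon/r$. Take any environment with pairwise distinct penalty probabilities, and let $i^*$ be its best action. With probability at least $1-\epsilon$, the frequency of $i^*$ tends to 1. Moreover, $\liminf_n p_{i^*}(n)\ge1-\epsilon$.

*Proof:* Consider TEST$_j(i)$ with $j\le r-1$, and put $\mu=\lambda_j|c_i-c_{j+1}|\in(0,1)$. Given the ordering, generate its counter walk and its successive subcalls independently. Let $\tau$ be the time at which this walk hits 0, and let $u_j(i)$ be the probability that the routine never ends. The event that the ordering is right and $\tau=\infty$ shows that

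$$u_j(i)\ge\mu/2>0. \tag{3}$$

If $j<r-1$, then by (3) the routine almost surely does not complete infinitely many subcalls. An endless call therefore contains a chain of endless calls down to level $r-1$. Let $b_j(i)$ be the probability that the call is endless and that some ordering in this chain is wrong. We show by downward induction that

$$u_j(i)\le2\lambda_j,\qquad b_j(i)\le(r-1-j)\,\eta\,u_j(i). \tag{4}$$

For $j=r-1$, we have $u_j(i)=\mu/(1+\mu)$ and $b_j(i)=0$. For $j<r-1$, each subcall is endless with probability at most

$$2\lambda_{j+1}=\eta\,\Pi(c)\lambda_j^2\le\eta\mu^2.$$

Under either ordering, the probability that $\tau<\infty$ and one of the first $\tau$ subcalls is endless is thus at most $\eta\mu^2E[\tau;\tau<\infty]\le\eta\mu$. Hence $u_j(i)\le\mu+\eta\mu\le2\lambda_j$.

A wrong ordering at level $j$ contributes at most $\eta\mu/2\le\eta u_j(i)$ to $b_j(i)$. Given that the ordering is right and the call is endless, its first endless subcall has the law of TEST$_{j+1}(w)$ conditioned to be endless. This case contributes at most $(r-2-j)\eta u_j(i)$, and (4) follows.

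By (3), some call of TEST$_1(1)$ is endless almost surely. By (4), all orderings in its chain are right with probability at least $1-\epsilon$. In that event the endless call at level $r-1$ has $w=i^*$. The renewal argument of Theorem 1, applied to that call, proves both assertions. ■

For $\epsilon<1/2$, no finite automaton has this property, because its limiting expected action frequencies are continuous in $c$.

## IV. Limits of a Single Stack

We now show that the failure probability in Theorem 2 cannot be removed when $r\ge3$. Throughout this section we fix an arbitrary PLA.

### A. Calls, Blocks, and Traps

From head $h$, the probability of moving to state $q$ and writing $\chi$ is

$$P_{h,q\chi}(c)=\sum_{i=1}^rG_{h,i}\big[(1-c_i)F_{hi0,q\chi}+c_iF_{hi1,q\chi}\big]. \tag{5}$$

It is either zero in every environment or positive in every environment. Hence the set of finite runs of positive probability does not depend on $c$. We retain only the heads that occur in such runs.

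A *call* of the head $h=qX$ starts in state $q$ with stack $X\chi$, and ends when the stack first equals $\chi$. Its law does not depend on $\chi$. Let $x_{h,q'}(c)$ be the probability that the call ends in state $q'$. The pairs $(h,q')$ with $x_{h,q'}>0$ are called *exits*. The set of exits does not depend on $c$.

For a vector $z$ indexed by the exits, with all other coordinates read as zero, put

$$\Psi_{h,q}(z,c)=P_{h,q}+\sum_{q',Y}P_{h,q'Y}\,z_{q'Y,q}+\sum_{q',Y,Z,q''}P_{h,q'YZ}\,z_{q'Y,q''}\,z_{q''Z,q}. \tag{6}$$

The first term corresponds to writing the empty word. The vector $x(c)$ is the least nonnegative solution of $z=\Psi(z,c)$, and is the limit of the iterates of $\Psi$ starting from 0 [12], [13].

Let $J(z,c)=\partial\Psi/\partial z$. Define a matrix $B(z,c)$, indexed by heads, by

$$(Bv)_h=\sum_{q',Y}P_{h,q'Y}\,v_{q'Y}+\sum_{q',Y,Z}P_{h,q'YZ}\Big(v_{q'Y}+\sum_{q''}z_{q'Y,q''}\,v_{q''Z}\Big). \tag{7}$$

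Thus $B_{hh'}(x,c)$ is the mean number of calls of $h'$ made directly by a call of $h$. For $z>0$, the directed graphs of positive entries of $B$ and $J$ do not depend on $z$ or $c$. We write $\rho$ for spectral radius and use subscripts for principal submatrices.

1) A *block* is a strongly connected component $C$ of the graph of $B$. The set $\bar C$ consists of $C$ and all heads reachable from it, and $C^-=\bar C\setminus C$.
2) A *class* is a strongly connected component $S$ of the graph of $J$. An edge between two exits implies an edge between their heads, so the heads of $S$ lie in one block. We say that $S$ lies *over* any set containing that block. The class is *critical* in $c$ if $\rho(J_S(x(c),c))=1$.
3) A head *returns* in $c$ if its call ends almost surely. A set of heads returns if all its members do.
4) A block $C$ is a *trap* in $c$ if $C^-$ returns and $C$ does not.

The probabilities $u_h=1-\sum_qx_{h,q}$ satisfy $u=B(x,c)u$, by conditioning on the first step. Consequently, if one head of $C$ returns, then all of $\bar C$ returns. Heads whose symbol is $\bot$ never return.

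The next two propositions are proved in the Appendix. The first describes where a block returns.

*Proposition 1:* Fix an environment $c^0$, and let $L$ be the set of heads that return in $c^0$. There are an open ball $U\subset(0,1)^r$ about $c^0$ and real-analytic functions $f_S$ on $U$, one for each class $S$ over $L$, such that the following hold for all $c\in U$.

i) No head outside $L$ returns.

ii) A block $C\subseteq L$ returns if and only if $f_S(c)\le0$ for every class $S$ over $\bar C$. In that case, such a class is critical if and only if $f_S(c)=0$.

The second shows that the actions favored by a trap are determined by the blocks below it.

*Proposition 2:* Let $C$ be a block such that $C^-$ returns in $c$. There are numbers $g_1,\ldots,g_r\in[0,1]\cup\{-\infty\}$, depending on $c$ only through the list of critical classes over $C^-$, with the following properties.

i) $g_i=-\infty$ if and only if no head of $\bar C$ can select action $i$.

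ii) If $g_i>0$, then $\liminf_n N_i(n)/n^{g_i}>0$.

iii) If $C$ is a trap and $g_i\ge0$, then $\liminf_n N_i(n)/n^{\gamma}>0$, where $\gamma=1+g_i-\max_jg_j$.

In particular, when $C$ is a trap, an action that maximizes $g_i$ has positive expected frequency.

### B. Test Environments

Apply Proposition 1 at a constant environment $c^0=(\bar c,\ldots,\bar c)$. The ball $U$ may be taken as small as we wish. Let $\mathcal F$ consist of the constant function 1 and those $f_S$ that are not identically zero. The *order* of $f\in\mathcal F$ is the lowest degree occurring in its Taylor series at $c^0$. Let $d$ be the largest of these orders.

Choose $r$ numbers in $(1,1+1/(d+1))$ that are linearly independent over the rationals. For each arrangement $\omega=(\omega_1,\ldots,\omega_r)$ of these numbers and each $\sigma\in\{-1,1\}^r$, define

$$c_j(\omega,\sigma)=\bar c+\sigma_j\zeta^{\omega_j},\qquad j=1,\ldots,r, \tag{8}$$

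where $\zeta>0$ is small.

Suppose $f\in\mathcal F$ has order $k$. Under the substitution (8), its monomials of degree $k$ give distinct powers of $\zeta$, all with exponents below $k+1$. The remainder is $O(\zeta^{k+1})$. One monomial of degree $k$ therefore dominates, and which one it is does not depend on $\sigma$. For all sufficiently small $\zeta$,

$$\operatorname{sign}f(c(\omega,\sigma))=\pm\prod_{j\in\mathcal I}\sigma_j,\qquad |\mathcal I|\equiv k\pmod 2. \tag{9}$$

Here $\mathcal I$ is the set of variables with odd exponent in the dominant monomial. Both $\mathcal I$ and the sign $\pm$ depend only on $f$ and $\omega$.

Fix $\zeta<1$ so small that all the points (8) lie in $U$ and (9) holds for all $f$, $\omega$ and $\sigma$. We call these finitely many points *test environments*. Each has pairwise distinct coordinates, and no member of $\mathcal F$ vanishes at any of them.

*Lemma 1:* Suppose $f\in\mathcal F$ is positive in some test environment. Then, for every action $i$, it is positive in a test environment where $i$ is one of the two worst actions.

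*Proof:* Let $\sigma^i$ have $+1$ in position $i$ and $-1$ elsewhere. For every $\omega$, action $i$ is the worst in $c(\omega,\sigma^i)$. It remains one of the two worst if one other sign is reversed.

a) Suppose $f$ has even order. Choose $\omega$ such that $f$ is positive at $c(\omega,\sigma)$ for some $\sigma$. If it is positive at $c(\omega,\sigma^i)$, we are done. Otherwise $\mathcal I$ is nonempty. Since $|\mathcal I|$ is even, $\mathcal I$ contains some $j\ne i$. Reversing the $j$th sign of $\sigma^i$ makes $f$ positive.

b) Suppose $f$ has odd order. Choose $\omega$ with $\omega_i$ largest. If $f$ is negative at $c(\omega,\sigma^i)$, reverse the sign of any $j$ in the nonempty set $\mathcal I$. This makes $f$ positive, and it suffices if $j\ne i$. If $j=i$, all signs are now $-1$. Action $i$ is then still the worst, because $\zeta^{\omega_i}$ is the smallest displacement. ■

*Lemma 2:* There are a block $C$, a function $f\in\mathcal F$, and an open set $V\subseteq U$ containing every test environment, with the following properties.

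i) $C^-$ returns throughout $V$, and the numbers $g_i$ of Proposition 2 are constant on $V$.

ii) $f$ is positive in some test environment, and $C$ is a trap in every $c\in V$ with $f(c)>0$.

iii) Either $C\subseteq L$ or $f$ is the constant 1.

*Proof:* Call a block *active* if it fails to return in some test environment. The block of the initial head is active. Since the graph of blocks is acyclic, there is an active block $C$ with no active block in $C^-$.

The set $C^-$ returns in every test environment, so $C^-\subseteq L$ by Proposition 1 i). By Proposition 1 ii), each $f_S$ with $S$ over $C^-$ is either identically zero or negative in every test environment. Let $V$ be the open subset of $U$ on which all functions of the second kind are negative. Throughout $V$, the set $C^-$ returns and has the same critical classes. This proves i).

If $C\not\subseteq L$, then $C$ returns nowhere in $U$, and we take $f=1$. If $C\subseteq L$, then, since $C$ is active, some $f_S$ with $S$ over $\bar C$ is positive in a test environment. We take $f=f_S$. In both cases Proposition 1 gives ii). ■

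### C. Three or More Actions

*Theorem 3:* Take any PLA with $r\ge3$ actions and any $\bar c\in(0,1)$. Every neighborhood of $(\bar c,\ldots,\bar c)$ contains a nonempty open set of environments with pairwise distinct penalty probabilities, on which some fixed action $i$ is one of the two worst and

$$\liminf_{n\to\infty}\frac{N_i(n)}{n}>0. \tag{10}$$

In these environments the regret grows linearly, so the PLA is not optimal.

*Proof:* Take $U$ inside the given neighborhood, and take $C$, $f$ and $V$ from Lemma 2. Let $i$ maximize $g_i$; the same choice works throughout $V$. By Proposition 2 iii), (10) holds in every $c\in V$ with $f(c)>0$. By Lemma 1, this open set contains a test environment where $i$ is one of the two worst actions. A small neighborhood of that environment has the required properties. Since $r\ge3$, action $i$ is not the best there. ■

"Two worst" cannot be replaced by "worst." Run the automaton of Theorem 1 on actions 1 and 2, and ignore the others. Whenever the worst action is unique, its probability then tends to zero.

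Two further remarks delimit the theorem.

*A known gap removes the obstruction.* Suppose the best action is known to lead by at least $\Delta_0>0$. Choose polynomials $Q_i$ within $\Delta_0/2$ of $\min_{j\ne i}c_j-c_i$ on $[0,1]^r$. Give TEST one branch for each $i$, which calls WAIT$(i)$ and has mean step a small positive multiple of $Q_i(c)$. The best action has positive drift and all others have negative drift. The proof of Theorem 1 then gives optimality in these environments.

*A second stack also removes it.* Two stacks can simulate a Turing machine, and hence keep exact counts. In round $k$, let the automaton sample every action once, and then select the empirical leader for at least $k$ instants. Let it select the most recently computed leader while it calculates. By the strong law of large numbers, $R(n)=o(n)$ for every $r$ and every environment.

### D. Two Actions

The same lemma shows that both the regret order and the nesting in Theorem 1 are necessary.

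*Theorem 4:* Let $r=2$.

i) Every PLA has a nonempty open set of environments in which $\liminf_n R(n)/\sqrt n>0$.

ii) Every counter automaton has an environment in which $\liminf_n R(n)/n>0$.

*Proof:* Take $C$, $f$ and $V$ from Lemma 2, and number the actions so that $g_1\ge g_2$. If $f$ is positive in a test environment with $c_1>c_2$, Proposition 2 iii) gives linear regret near it, and both assertions hold. Assume that this does not happen. Then $f$ is not the constant 1, so $C\subseteq L$. Moreover, $C$ is a trap near some test environment $c'$ with $c'_1<c'_2$.

i) There are three cases.

a) Suppose $g_2=-\infty$. Calls of heads in $C$ select only action 1, so their law does not depend on $c_2$. They are endless with positive probability whenever $c_1$ is near $c'_1$. Taking $c_2<c_1$ gives an open set with linear regret.

b) Suppose $g_2\ge0$ and $g_1\le1/2$. Then $1+g_2-g_1\ge1/2$. Apply Proposition 2 iii) to action 2 near $c'$.

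c) Suppose $g_1>1/2$. Apply Proposition 2 ii) to action 1 on the nonempty open set $\{c\in V:c_1>c_2\}$.

ii) Since $C\subseteq L$, its heads have the form $qX$. During a call of such a head, the top symbol is always $X$. Until the call ends, the state therefore follows a finite Markov chain on $\Phi$. This chain almost surely enters a closed irreducible set. Hence there is such a set $\Phi'$ for which, in the environment $c'$, the call is endless and enters $\Phi'$ with positive probability.

If a state of $\Phi'$ can select action 2 under the symbol $X$, the ergodic theorem gives linear regret in $c'$.

Otherwise, there is a reachable configuration, with state in $\Phi'$ and top symbol $X$, from which $\bot$ is never exposed with positive probability. Only action 1 is selected before $\bot$ is exposed, so this probability does not depend on $c_2$. The configuration is reachable in every environment. Keeping $c_1=c'_1$ and taking $c_2<c'_1$ gives linear regret. ■

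## V. Conclusions

We have determined when a single unbounded stack permits optimality in all stationary environments with penalty probabilities in $(0,1)$. It does so exactly when there are at most two actions. For two actions, a counter is insufficient, two nested counters suffice, and the best regret order attainable in all environments is $\sqrt n$. For more actions, the best rank that a stack can guarantee is the second worst. If the penalty probabilities are distinct, it can nevertheless find the best action with any prescribed probability below one.

Theorem 2 concerns limiting behavior only. The drifts in (2) are very small, and the sample lengths grow exponentially with $r$. We do not know whether its guarantee is attainable with a number of states polynomial in $r$. It would also be interesting to know whether a stack of stacks permits optimality for every number of actions.

## Appendix

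We regard a $1\times1$ zero matrix as irreducible, and use the following parts of the Perron–Frobenius theorem. The spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with a positive left eigenvector. It increases strictly when an entry is increased. A nonzero nonnegative fixed vector is positive, and its existence forces the spectral radius to be 1.

A set $L$ of heads is *closed* if no edge of $B$ leaves it. The equations (6) for the exits over $L$ then form a self-contained system, whose least solution is the restriction of $x$. We suppress $c$ when it is fixed. Since $\Psi$ is quadratic,

$$\Psi(z)-\Psi(z')=J\Big(\frac{z+z'}2\Big)(z-z'). \tag{11}$$

Let $T$ be the duration of a call of $h$. For $0<s<1$, put

$$x^s_{h,q}=E\big[(1-s)^T;\ \text{the call ends in state }q\big].$$

Then $0<x^s<x$, and $x^s\to x$ as $s\to0$. Conditioning on the first step gives $x^s=(1-s)\Psi(x^s)$. By (11), the vector $y^s=x-x^s$ satisfies

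$$y^s=J(x-y^s/2)\,y^s+s\Psi(x^s). \tag{12}$$

### A. Recognizing the Least Solution

Call a class $S$ *nonlinear* if some $\Psi_e$ with $e\in S$ contains a quadratic monomial with both factors in $S$.

*Lemma 3:* Let $z>0$ solve $z=\Psi(z)$ over a closed set $L$.

i) If $S$ is a class over $L$ with $\rho(J_S(z))\ge1$, then $S$ is nonlinear.

ii) $z=x$ over $L$ if and only if $\rho(J_S(z))\le1$ for every class $S$ over $L$.

*Proof:* i) If $S$ is not nonlinear, then $z_S=J_S(z)z_S+b$, where $b\ge0$ collects the monomials with no factor in $S$. There is at least one such monomial, since otherwise all iterates of $\Psi$ from 0 would vanish on $S$. Thus $b\ne0$. Multiplying by a positive left eigenvector gives $\rho(J_S(z))<1$.

ii) In (12), both $y^s$ and $\Psi(x^s)$ are positive, so $\rho(J(x-y^s/2))<1$. Letting $s\to0$ gives $\rho(J(x))\le1$.

Conversely, suppose $y=z-x\ge0$ is nonzero. Choose a class $S$ such that $y_S\ne0$ and $y$ vanishes on every other class reachable from $S$. By (11),

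$$y_S=J_S\Big(\frac{z+x}{2}\Big)y_S.$$

Hence $y_S>0$, and this matrix has spectral radius 1. The matrix $J_S(z)$ is entrywise at least as large, so $S$ is nonlinear by i). Since $y_S>0$, some entry of $J_S(z)$ is then strictly larger. Thus $\rho(J_S(z))>1$. ■

Define $(\Sigma z)_h=\sum_qz_{h,q}$. A vector over a closed set $L$ is *normalized* if $\Sigma z=\mathbf 1$ on $L$. Thus $L$ returns exactly when $x$ is normalized over $L$. Summing (6) over $q$, and also differentiating that sum, we find that for normalized $z$,

$$\Sigma\Psi(z)=\mathbf 1,\qquad \Sigma J(z)=B(z)\Sigma. \tag{13}$$

For a block $C\subseteq L$, let $J_C$ be the submatrix of $J$ on the exits over $C$. By (13), $\Sigma J_C=B_C\Sigma$, and hence $\Sigma J_C^n\mathbf 1=B_C^n\Sigma\mathbf 1$. Every head of a returning block has an exit, so $\Sigma\mathbf 1>0$ there. Comparing exponential growth rates shows that, whenever $C$ returns,

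$$\rho(B_C(x))=\max_{S\text{ over }C}\rho(J_S(x))\le1. \tag{14}$$

### B. Dependence on the Environment

The matrix $I-J(x)$ is singular when a class is critical. The next lemma shows that the singularity disappears when we restrict to normalized vectors.

*Lemma 4:* Suppose a closed set $L$ returns. If a real vector $y$ over $L$ satisfies $J(x)y=y$ and $\Sigma y=0$, then $y=0$.

*Proof:* Suppose $y\ne0$. Choose a block $C$ such that $y$ is nonzero over $C$ and zero over $C^-$, and restrict $y$ to the exits over $C$. Then $y=J_Cy$, so $|y|\le J_C|y|$.

By (13), the nonzero vector $v=\Sigma|y|$ satisfies $v\le B_Cv$. Multiplying by a positive left eigenvector and using (14) gives $v=B_Cv$, and hence $v>0$. The nonnegative vector $J_C|y|-|y|$ is therefore annihilated by $\Sigma$, so it is zero. It follows that the positive and negative parts of $y$ satisfy

$$y^+=J_Cy^+,\qquad y^-=J_Cy^-. \tag{15}$$

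Since $v>0$ and $\Sigma y=0$, every head of $C$ has an exit where $y>0$ and an exit where $y<0$.

Choose a class $S$ over $C$ such that $y^+$ is nonzero on $S$ and zero on every other class reachable from $S$. By (15), $y^+_S=J_Sy^+_S$. Thus $y_S>0$ and $\rho(J_S)=1$. By Lemma 3 i), some $\Psi_{h,q}$ with $(h,q)\in S$ contains a monomial

$$P_{h,q'YZ}\;z_{q'Y,q''}\;z_{q''Z,q}$$

with both factors in $S$.

The head $q''Z$ belongs to $C$, so there is a state $\tilde q$ with $y_{q''Z,\tilde q}<0$. By (6), the pair $(h,\tilde q)$ is an exit, and $\Psi_{h,\tilde q}$ contains the monomial

$$P_{h,q'YZ}\;z_{q'Y,q''}\;z_{q''Z,\tilde q}.$$

The vector $y$ is positive at its first factor and negative at its second. By (15), both $y^+$ and $y^-$ are then positive at $(h,\tilde q)$, which is impossible. ■

*Proof of Proposition 1:* i) Suppose a block $C$ returns in environments $c^{(k)}\to c^0$. Along a subsequence, the restrictions of $x(c^{(k)})$ to the exits over $\bar C$ converge to a normalized solution $z$ at $c^0$. Since $x(c^0)$ is the least solution, $z\ge x(c^0)>0$. By Lemma 3 ii) and continuity, $\rho(J_S(z,c^0))\le1$ for all classes over $\bar C$. The same lemma now gives $z=x(c^0)$, so $C\subseteq L$. As there are finitely many blocks, i) holds on a small ball.

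ii) The set $L$ is closed. By (13), for every $c$, the map $z\mapsto z-\Psi(z,c)$ sends the affine space of normalized vectors over $L$ into $\ker\Sigma$. At $(x(c^0),c^0)$, its derivative in $z$ is the restriction of $I-J$ to $\ker\Sigma$. This restriction is invertible by Lemma 4.

The analytic implicit function theorem gives a positive normalized solution $z(c)$, analytic on a ball $U$ about $c^0$. Put

$$f_S(c)=\rho\big(J_S(z(c),c)\big)-1. \tag{16}$$

This function is analytic, because the eigenvalue is simple.

If $f_S(c)\le0$ for every $S$ over $\bar C$, Lemma 3 ii) gives $x(c)=z(c)$ over $\bar C$, so $C$ returns. Conversely, suppose $C$ returns. Over $\bar C$, we have $x(c)\le z(c)$ and both vectors are normalized, so they are equal. Lemma 3 ii) gives $f_S(c)\le0$, and (16) identifies the critical classes. ■

### C. Growth of the Action Counts

In this subsection, $a\asymp b$ means that each quantity is at most a constant times the other as $s\to0$. The constants may depend on $c$, and $s^{\infty}$ is read as 0. For a call of $h$, with time counted from its start, put

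$$m_{h,i}(s)=E\Big[\sum_{t=1}^{T}(1-s)^{t-1}\mathbf 1\{\alpha(t)=i\}\Big].$$

Conditioning on the first step gives

$$m_{\cdot,i}=G_{\cdot,i}+(1-s)B(x^s)\,m_{\cdot,i}. \tag{17}$$

Directly from the definition,

$$u_h/s\le\sum_i m_{h,i}(s)\le1/s. \tag{18}$$

*Proof of Proposition 2:* We estimate $y^s$, then $m$, and finally $N_i$.

*1) Classes.* We show by induction along the acyclic graph of classes that $y^s_e\asymp s^{\theta_S}$ for $e\in S$, with $\theta_S$ defined as follows. Let $\theta'$ be the minimum of 1 and the exponents of the other classes that receive an edge from $S$. Then $\theta_S=\theta'/2$ if $S$ is critical, and $\theta_S=\theta'$ otherwise.

By (12) and the induction hypothesis,

$$y^s_S=J_S(x-y^s/2)\,y^s_S+b,\qquad b\ge0,\quad\|b\|\asymp s^{\theta'}. \tag{19}$$

The matrix in (19) tends to the irreducible matrix $J_S(x)$. Hence the coordinates of $y^s_S$ are mutually comparable, and each is at least a constant times $\|b\|$. If $S$ is not critical, then $\rho(J_S(x))<1$, and (19) gives $\|y^s_S\|\asymp\|b\|$.

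If $S$ is critical, multiply (19) by a positive left eigenvector $\ell$ of $J_S(x)$ to obtain

$$\ell\,\big[J_S(x)-J_S(x-y^s/2)\big]\,y^s_S=\ell b.$$

The entries in brackets are linear forms with nonnegative coefficients. Their variables are coordinates of $y^s$ in $S$ or in classes receiving an edge from $S$, all of which are $O(\|y^s_S\|)$. At least one coordinate in $S$ occurs, because $S$ is nonlinear by Lemma 3 i). Thus $\|y^s_S\|^2\asymp s^{\theta'}$, as required.

*2) Blocks.* We show by induction along the graph of blocks that each returning block $C$ has exponents $\gamma_{C,i}\in[0,1]\cup\{-\infty\}$ with

$$m_{h,i}(s)\asymp s^{-\gamma_{C,i}},\qquad h\in C, \tag{20}$$

and that they depend only on which classes over $\bar C$ are critical.

Let $C$ be any block for which $C^-$ returns. Define $g_i$ as the maximum of the following numbers:

- the exponents $\gamma_{C',i}$ of the blocks $C'\ne C$ that receive an edge from $C$;
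- the number 0, if some head of $C$ can select $i$.

The maximum of an empty list is $-\infty$. By the induction hypothesis, the $g_i$ have the dependence asserted in Proposition 2.

Put $A=(1-s)B_C(x^s)$. Equation (17) gives

$$m_{C,i}=A\,m_{C,i}+b_i,\qquad b_i\ge0,\quad\|b_i\|\asymp s^{-g_i}.$$

Since $\sum_ib_i\ge\mathbf 1$, summing over $i$ shows that $\rho(A)<1$. Let $\Lambda=(I-A)^{-1}=\sum_{k\ge0}A^k$. We have $\Lambda\ge A^j\Lambda A^k$ for all $j,k\ge0$, and $A$ tends to an irreducible matrix. All entries of $\Lambda$ are therefore comparable to a single function $\kappa(s)$. Consequently,

$$m_{h,i}(s)\asymp\kappa(s)\,s^{-g_i},\qquad h\in C. \tag{21}$$

There are three cases for $\kappa$.

a) Suppose $C$ returns and no class over $C$ is critical. By (14), $\rho(B_C(x))<1$, so $\kappa\asymp1$.

b) Suppose $C$ returns and some class over $C$ is critical. By (14), there is a positive $\ell$ with $\ell B_C(x)=\ell$. Then $\ell=\ell\,(B_C(x)-A)\Lambda$. Since $B_C(x)-A\ge0$, we obtain

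$$\frac1{\kappa(s)}\asymp\|B_C(x)-A\|\asymp s+\sum_e y^s_e,$$

where $e$ ranges over the exits occurring as variables in $B_C$. By step 1, $\kappa\asymp s^{-\theta}$ for some $\theta>0$ determined by the critical classes over $\bar C$.

c) Suppose $C$ is a trap. Then $u_h>0$ for $h\in C$. Summing (21) over $i$ and using (18) gives $\kappa\asymp s^{\max_jg_j-1}$. Hence

$$m_{h,i}(s)\asymp s^{-(1+g_i-\max_jg_j)}. \tag{22}$$

Cases a) and b) give (20), with $\gamma_{C,i}=g_i$ and $\gamma_{C,i}=g_i+\theta$, respectively. The bound $\gamma_{C,i}\le1$ follows from (18). This completes the induction. The same recursion proves assertion i).

*3) Removing the discount.* Suppose $m_{h,i}(s)\asymp s^{-\gamma}$ for some head $h$ and some $\gamma\ge0$. Write $m_{h,i}(s)=\sum_{t\ge1}(1-s)^{t-1}a_t$, with $a_t\ge0$. For $t>n$,

$$(1-s)^{t-1}\le e^{-ns/2}(1-s/2)^{t-1},$$

and therefore

$$\sum_{t\le n}a_t\ge m_{h,i}(s)-e^{-ns/2}\,m_{h,i}(s/2).$$

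Take $s=k/n$ with $k$ a sufficiently large constant. For large $n$, the right side is at least a positive constant times $n^\gamma$. A call of $h$ starts at some fixed time with positive probability, so $\liminf_nN_i(n)/n^\gamma>0$.

If $g_i>0$, then $g_i=\gamma_{C',i}$ for a block $C'\subseteq C^-$, and (20) gives assertion ii). Equation (22) gives assertion iii). ■
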